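\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Uniform-in-Time Diffusion Approximation of Stochastic Gradient Descent\\ without Strong Convexity: the Sharp Weak Order $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
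\maketitle

\begin{abstract}
For strongly convex objectives, diffusion approximation describes stochastic gradient descent with step size $\eta$ up to a weak error $O(\eta^2)$, uniformly in time. We determine the order that remains when the objective is merely convex. For smooth losses with bounded derivatives, a bounded set of minimizers and nondegenerate gradient noise, the weak error is $O(\eta^{3/4-\epsilon})$ for every $\epsilon>0$, uniformly in time. The exponent $3/4$ is optimal in every dimension $d\ge2$, while in dimension one the optimal exponent is $1$. Both are cases of the order $1-1/p+1/q$, where $p\le q$ measure how fast the objective vanishes in its least flat and its flattest degenerate directions. The leading error comes from the skewness of the noise, amplified by the eccentricity of the sublevel sets. The proof combines derivative bounds for the Kolmogorov equation at the scale $\eta^{1/4}$ with an integration by parts along the kernel of the Hessian.
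\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is the basic algorithm for minimizing an objective of the form $f=\E_\xi f(\cdot;\xi)$ on $\R^d$, where $\xi$ typically labels a mini-batch of training data. With a constant step size $\eta>0$ and i.i.d.\ samples $\xi_n$, it reads
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\eta\nabla f(X_n;\xi_n).
\end{equation}
We denote the covariance and the third moment of the gradient noise by
\[
\Sigma=\E_\xi\big[(\nabla f(\cdot;\xi)-\nabla f)^{\otimes2}\big],\qquad
\kappa=\E_\xi\big[(\nabla f(\cdot;\xi)-\nabla f)^{\otimes3}\big].
\]
The \emph{diffusion approximation} compares $X_n$ with the solution at time $n\eta$ of the modified stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\mathrm{d}Y=-\nabla f_\eta(Y)\,\mathrm{d}t+\sqrt{\eta\Sigma(Y)}\,\mathrm{d}W,\qquad f_\eta=f+\tfrac{\eta}{4}|\nabla f|^2 .
\end{equation}
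For a test function $\varphi$, the function $u(x,t)=P_t\varphi(x)=\E_x\varphi(Y_t)$ solves the Kolmogorov equation $\partial_tu=\cL u$, where
\[
\cL=\cL_1+\eta\cL_2,\qquad \cL_1=-\nabla f\cdot\nabla,\qquad
\cL_2=-\tfrac14\nabla|\nabla f|^2\cdot\nabla+\tfrac12\Tr(\Sigma\nabla^2).
\]
On a finite time interval, the weak error $\E_x\varphi(X_n)-u(x,n\eta)$ is $O(\eta^2)$ \cite{LTE,FLL}.

Feng, Gao, Li, Liu and Lu \cite{FGLLL} carried this comparison to an infinite time horizon. When the losses $f(\cdot;\xi)$ are locally strongly convex, they showed that the truncation $u^1=u_0+\eta u_1$ of the formal series $u=\sum_\ell\eta^\ell u_\ell$ stays within $O(\eta^2)$ of $\E_x\varphi(X_n)$ for all $n$. Li and Wang \cite{LW} obtained the same order for $u$ itself when $f$ is strongly convex, after modifying $\Sigma$ far from the minimizer; see also \cite{BDE}. These proofs rest on the decay of the derivatives of $u_\ell$ or $u$ at a rate independent of $\eta$.

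In this paper we ask which order survives when the modulus of strong convexity is zero. The truncated series does not survive at all. If $d=1$, $\Sigma>0$ is constant, and $f=x^4$, $\varphi=x^2$ near the origin, then $u_0=x^2/(1+8tx^2)$ there, and $u_1(0,t)=\int_0^t\cL_2u_0(0,s)\,\mathrm{d}s=\Sigma t$ is unbounded. We show that the SDE remains accurate for all time, with a fractional order that can be read off from the shape of $f$.

\subsection{Main Contribution: the Sharp Order for Convex Objectives}

Suppose that $f$ is smooth and convex with $\min f=f(0)=0$, and that the noise is nondegenerate. Suppose further that $f$ vanishes to order at least $p$ along the kernel of $\nabla^2f(0)$, and to order at most $q$ in all directions. Under Assumption~\ref{ass} below we prove that
\begin{equation}\label{eq:intro}
\sup_{n\ge0}\big|\E_x\varphi(X_n)-u(x,n\eta)\big|\le C_\epsilon\,\eta^{1-\frac1p+\frac1q-\epsilon}\qquad\text{for every }\epsilon>0 .
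\end{equation}
One can always take $p=4$ and $q=\infty$, which gives the order $3/4$. This covers infinitely flat minima and minimizers that are not unique. For every even $p\ge4$ and every odd multiple $q$ of $p$, we give an example whose long-time error is a nonzero constant times $\eta^{1-1/p+1/q}$ to leading order. Hence the best order valid for all convex objectives is $1$ if $d=1$, and $3/4$ if $d\ge2$.

The closest work on flat minima concerns the stationary law of \eqref{eq:sgd}. Its mean excess loss is $O(\eta)$ for convex $f$ \cite{YBVE}. A non-Gaussian limit for a quartic objective was observed numerically in \cite{CMM}. Wang et al.\ \cite{WWN} obtained a rate of convergence to this limit in dimension one, conditionally on two conjectures. Zhang, Mao and Mukherjee \cite{ZMM} proved the scaling limit, without a rate, for objectives that are equally flat in all directions or are separable. Our examples with order below $1$ belong to neither class, since they couple two directions of unequal flatness.

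\subsection{Sketch of the Main Approach}

Three lengths enter the analysis:
\begin{equation}\label{eq:scales}
r=\eta^{1/4}\ \le\ \rho=\eta^{1/p}\ \le\ D=\eta^{1/q}\ \le 1 .
\end{equation}
Up to constants, the sublevel set $\{f\le\eta\}$ has diameter at most $D$, and has width at least $\rho$ along the kernel of the Hessian. The SDE forgets its initial condition after a time of about $D^2/\eta$. Over this time, the telescoping argument of Talay and Tubaro \cite{TT} suggests that the weak error is
\begin{equation}\label{eq:leading}
-\frac{\eta^2}{6}\int_0^t\E_x\big[\kappa:\nabla^3u(Y_s,t-s)\big]\,\mathrm{d}s .
\end{equation}

Convexity forces $\nabla^3f$ to be small in the directions where $\nabla^2f$ is small. From this we deduce $|\nabla^ku|\le Cr^{1-k}$ for all times. Inserted in \eqref{eq:leading}, this bound gives only the order $1/2$. However, an energy estimate shows that $\nabla^2u$ is much smaller on average along the trajectory, so it remains to remove one derivative. A derivative along the kernel of the Hessian can be moved onto the law of $Y_s$, at a cost of about $1/\rho$. The components of $\nabla^3u$ that contain no such derivative are damped by the drift. This bounds \eqref{eq:leading} by about $\eta D/\rho$, and two rounds of bootstrapping show that \eqref{eq:leading} is indeed the leading error.

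The factor $D/\rho$ reflects a real effect. Skewed noise shifts the mean of a narrow flat coordinate by about $\eta$, which is a fraction $\eta/\rho$ of its width. A convex coupling can pass the same \emph{relative} shift on to a coordinate of width $D$.

\subsection{Outline}

Section~\ref{sec:main} states the estimates for the SDE and derives \eqref{eq:intro} from them. Section~\ref{sec:examples} presents the examples that attain the bound, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs of the estimates and the computations for the examples.

\section{Main Results}\label{sec:main}

The following assumption is in force throughout. The individual losses need not be convex.

\begin{assumption}\label{ass}
\begin{enumerate}[(1)]
\item Each $f(\cdot;\xi)$ is smooth, and $\sup_{x,\xi}|\nabla^kf(x;\xi)|<\infty$ for every $k\ge1$.
\item The objective $f$ is convex, and its set of minimizers is nonempty and bounded. We normalize $\min f=f(0)=0$.
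\item There is $\lambda>0$ such that $\Sigma(x)\ge\lambda I$ for all $x$.
\end{enumerate}
\end{assumption}

Write $H=\nabla^2f$ and $N=\ker H(0)$. We call a pair $(p,q)$ with $4\le p\le q\le\infty$ and $p<\infty$ \emph{admissible} if, for $|x|\le1$,
\begin{equation}\label{eq:flat}
f(x)\le C|x|^p\quad\text{when }x\in N,\qquad\qquad f(x)\ge c|x|^q .
\end{equation}
The second condition is void if $q=\infty$. The pair $(4,\infty)$ is always admissible, because $f\ge0$ forces the cubic Taylor term to vanish on $N$. We fix an admissible pair, keep the notation \eqref{eq:scales}, and set
\[
T_0=D^2/\eta,\qquad T=T_0\log^2(1/\eta),\qquad \theta(t)=\eta+(1+t)^{-1/(1-2/q)} .
\]
Note that $\eta^{-1/2}\le T_0\le\eta^{-1}$, that $\theta(t/2)\le4\theta(t)$, and that $\theta(t)\le2\eta$ for $t\ge T_0$.

By convexity there is $R_0\ge1$ such that $x\cdot\nabla f(x)\ge f(x)\ge c|x|$ for $|x|\ge R_0$. Below, $R\ge R_0+3$ is arbitrary and $B_R$ is the closed ball of radius $R$ about the origin. Positive constants $c,C$ may depend on $d$, the losses, $p$, $q$ and $R$. They never depend on $\eta$, which is taken small enough. We write $A\lessapprox B$, or $A=\tO(B)$, if $|A|\le C_\epsilon\eta^{-\epsilon}B$ for every $\epsilon>0$, and $O(\eta^\infty)$ means $O(\eta^k)$ for every $k$. The Euclidean norm of a tensor is $|\cdot|$, the $L^2$ norm of a random variable is $\|\cdot\|_2$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Finally, $Sg(x)=\E g(x-\eta\nabla f(x;\xi))$ is the transition operator of SGD.

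\subsection{Estimates for the Kolmogorov Equation}\label{sec:estimates}

The five lemmas of this subsection are proved in Appendix~\ref{app:lemmas}. The first says that both processes are essentially confined.

\begin{lemma}\label{lem:confine}
Let $\Psi(x)=\exp(\langle x\rangle/\sqrt\eta)$. Then $P_t\Psi\le e^{-t}\Psi+e^{(R-1)/\sqrt\eta}$ for all $t\ge0$, and $S^n\Psi$ obeys the same bound with $t=n\eta$. In particular, uniformly in $x\in B_R$, $t$ and $n$,
\[
\E_x\big[\langle Z\rangle^k\mathbf 1_{|Z|>R+2}\big]=O(\eta^\infty)\qquad\text{for }Z\in\{Y_t,X_n\}\text{ and every fixed }k\ge0,
\]
and $\mathbb P_x(|Y_t|>R)=O(\eta^\infty)$ for $t\ge(R+1)/\sqrt\eta$.
\end{lemma}

The next two lemmas control the Hessian along the trajectory. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $N$ and $N^\perp$, and let $h(x)$ be the operator norm of $\Pi H(x)\Pi$.

\begin{lemma}\label{lem:hessian}
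For every $0<\alpha<1-2/p$ we have $h\le C_\alpha f^\alpha$ on $\R^d$. Moreover,
\begin{equation}\label{eq:blocks}
|H\Pi|\le C\sqrt h,\qquad H[y,y]+f|y|^2\ge c|y|^2\quad\text{for }y\in N^\perp .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $Y_0=x\in B_R$. Then $\||Y_t|^2\|_2\le C\theta(t)^{2/q}$ for all $t\ge0$, and $\|f(Y_t)\|_2\lessapprox\theta(t)$ for $t\le T$.
\end{lemma}

Let $C_b^\infty$ be the space of smooth functions that are bounded together with each of their derivatives. We call a function $g\in C_b^\infty$, which may depend on $\eta$ and on other parameters, \emph{tame} if
\[
\|g\|_\infty\le C_0,\qquad\|\nabla^kg\|_\infty\le C_kr^{1-k}\quad(k\ge1),
\]
with constants $C_k$ independent of $\eta$ and of those parameters. Our estimates depend on a tame function only through these constants. Every fixed $\varphi\in C_b^\infty$ is tame. Tameness is preserved by the operations $g\mapsto r\partial_ig$ and $g\mapsto r\cL g$, by multiplication with a fixed element of $C_b^\infty$, and by composition with maps whose derivatives are bounded uniformly in $\eta$.

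\begin{lemma}\label{lem:derivatives}
\begin{enumerate}[(i)]
\item If $\varphi$ is tame, then $P_t\varphi$ is tame uniformly in $t\ge0$, and
\begin{equation}\label{eq:energy}
\int_0^tP_s\big(|\nabla^2P_{t-s}\varphi|^2\big)\,\mathrm{d}s\le C/\eta .
\end{equation}
\item For all $g\in C_b^\infty$ and $\tau\le1/\eta$, we have $|\nabla P_\tau g|^2\le CP_\tau(|\nabla g|^2)$ and
\begin{equation}\label{eq:smoothing}
\int_0^\tau P_{\tau-t}\big(\eta|\nabla P_tg|^2+\eta^2t|\nabla^2P_tg|^2\big)\,\mathrm{d}t\le CP_\tau(g^2),
\end{equation}
where $C$ does not depend on $g$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mixing}
For bounded measurable $g$ and $t\ge T/3$, we have $\osc_{B_R}P_tg=O(\eta^\infty)\|g\|_\infty$.
\end{lemma}

Our main technical estimate gains a factor over the pointwise bound $|\nabla^3u|\le Cr^{-2}$. It is proved in Appendix~\ref{app:third}.

\begin{theorem}\label{thm:third}
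Let $\varphi$ be tame and let $b\in C_b^\infty$ be fixed. For $x\in B_R$, $t\le T$ and all indices $i,j,k$,
\[
\int_0^t\big|P_s\big(b\,\partial_{ijk}P_{t-s}\varphi\big)(x)\big|\,\mathrm{d}s\lessapprox\frac{D}{\eta\rho}.
\]
\end{theorem}

\subsection{Dynamics of SGD for Convex Objectives}

Put $\Delta=S-P_\eta$ and $\cE_n=S^n-P_{n\eta}$, so that $\cE_n\varphi(x)=\E_x\varphi(X_n)-u(x,n\eta)$. We start with the error of a single step.

\begin{lemma}\label{lem:step}
There is a third order differential operator $\cA$, with fixed $C_b^\infty$ coefficients, no zeroth order term and principal part $-\frac16\kappa:\nabla^3$, such that $\eta^{-3}\Delta g-\cA g$ is tame whenever $g$ is. In particular, $r^3\eta^{-3}\Delta g$ is tame and $\|\Delta g\|_\infty\le C\eta^3r^{-2}$.
\end{lemma}

\begin{proof}
Write $v=\nabla f(x;\xi)$. Taylor's formula gives
\begin{align*}
Sg&=\sum_{j=0}^3\frac{(-\eta)^j}{j!}\E[v^{\otimes j}]:\nabla^jg+\frac{\eta^4}{6}\int_0^1(1-s)^3\,\E\big[v^{\otimes4}:\nabla^4g(x-s\eta v)\big]\,\mathrm{d}s,\\
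P_\eta g&=\sum_{j=0}^3\frac{\eta^j}{j!}(\cL_1+\eta\cL_2)^jg+\frac{\eta^4}{6}\int_0^1(1-s)^3P_{s\eta}\cL^4g\,\mathrm{d}s .
\end{align*}
Since $\eta=r^4$, both remainders are $\eta^3$ times a tame function; for the second one we use Lemma~\ref{lem:derivatives}. The same holds for the terms of order $\eta^j$, $4\le j\le6$, in the second sum, because they contain at most $j$ derivatives and $\eta^{j-3}\le r^j$. The terms of order $1$, $\eta$ and $\eta^2$ agree in the two lines, as $\cL_2+\frac12\cL_1^2=\frac12(\Sigma+\nabla f^{\otimes2}):\nabla^2$. The coefficient of $\eta^3$ in the difference is
\[
\cA=-\tfrac16\E[v^{\otimes3}]:\nabla^3-\tfrac12(\cL_1\cL_2+\cL_2\cL_1)-\tfrac16\cL_1^3 .
\]
Its principal part is as claimed, since $\E[v^{\otimes3}]:\nabla^3=(\kappa+3\nabla f\otimes\Sigma+\nabla f^{\otimes3}):\nabla^3$.
\end{proof}

\begin{proposition}\label{prop:finite}
Let $\varphi$ be tame, $x\in B_R$, $1\le n\le T/\eta$ and $t=(n-1)\eta$. Then
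\begin{equation}\label{eq:expansion}
\cE_n\varphi(x)=-\frac{\eta^2}{6}\int_0^tP_s\big(\kappa:\nabla^3P_{t-s}\varphi\big)(x)\,\mathrm{d}s+\tO(\eta D),
\end{equation}
and $\cE_n\varphi(x)=\tO(\eta D/\rho)$.
\end{proposition}

\begin{proof}
Let $g_j=\Delta P_{t-j\eta}\varphi$. Telescoping and substituting $S^j=P_{j\eta}+\cE_j$, we obtain
\begin{equation}\label{eq:duhamel}
\cE_n\varphi=\sum_{j=0}^{n-1}S^jg_j=\cF_n\varphi+\sum_{j=0}^{n-1}\cE_jg_j,\qquad\text{where }\cF_n\varphi=\sum_{j=0}^{n-1}P_{j\eta}g_j .
\end{equation}

We first evaluate $\cF_n\varphi(x)$. The function $\psi(s)=P_s\cA P_{t-s}\varphi(x)$ has derivative $P_s(\cL\cA-\cA\cL)P_{t-s}\varphi(x)$, so $|\psi|+|\psi'|\le Cr^{-3}\le C/\eta$ by Lemma~\ref{lem:derivatives}. Lemma~\ref{lem:step} therefore gives
\[
\cF_n\varphi(x)=\eta^3\sum_{j=0}^{n-1}\psi(j\eta)+O(n\eta^3)=\eta^2\int_0^t\psi(s)\,\mathrm{d}s+O(\eta^2T).
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, the last error and the lower order terms of $\cA$ contribute at most $C\eta^2(T+\sqrt{T/\eta})\lessapprox\eta D$. Thus \eqref{eq:expansion} holds with $\cF_n$ in place of $\cE_n$, and Theorem~\ref{thm:third} yields $\cF_n\varphi(x)=\tO(\eta D/\rho)$.

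It remains to bound the last sum in \eqref{eq:duhamel}. The functions $r^3\eta^{-3}g_j$ are tame, and $n\eta^3r^{-3}\lessapprox rD^2$. Hence, if $\cE_n\varphi(x)=\tO(\delta)$ for every tame $\varphi$, uniformly in $n\le T/\eta$ and $x\in B_R$, then
\begin{equation}\label{eq:bootstrap}
\cE_n\varphi(x)-\cF_n\varphi(x)=\tO(rD^2\delta)
\end{equation}
in the same sense. The first equality in \eqref{eq:duhamel} gives $|\cE_n\varphi|\le Cn\eta^3r^{-2}\lessapprox r^2$, so we may take $\delta=r^2$. Since $\eta D/\rho\le r^3$, \eqref{eq:bootstrap} then allows $\delta=r^3$. A second application gives $\cE_n\varphi(x)-\cF_n\varphi(x)=\tO(\eta D^2)$, and both claims follow.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $(p,q)$ be admissible. For every $\varphi\in C_b^\infty$, $R>0$ and $\epsilon>0$, there are $C,\eta_0>0$ such that, for $\eta\le\eta_0$,
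\begin{equation}\label{eq:main}
\sup_{n\ge0}\ \sup_{|x|\le R}\big|\E_x\varphi(X_n)-u(x,n\eta)\big|\le C\eta^{1-\frac1p+\frac1q-\epsilon}.
\end{equation}
In particular, the error is always $O(\eta^{3/4-\epsilon})$, and it is $O(\eta^{1-\epsilon})$ if $d=1$. If $\kappa\equiv0$, it is $O(\eta^{1+1/q-\epsilon})$.
\end{theorem}

\begin{proof}
We may assume $R\ge R_0+3$. Let $n_0=\lfloor T/\eta\rfloor$. For $n\le n_0$, the bound is Proposition~\ref{prop:finite}. For $n=n_0+j$ we write
\[
\cE_n\varphi=S^j\cE_{n_0}\varphi+(S^j-P_{j\eta})P_{n_0\eta}\varphi .
\]
By Lemma~\ref{lem:confine}, both $X_j$ and $Y_{j\eta}$ lie in $B_{R+2}$ with probability $1-O(\eta^\infty)$. By Lemma~\ref{lem:mixing}, $P_{n_0\eta}\varphi$ is constant on this ball up to $O(\eta^\infty)$. Therefore
\begin{equation}\label{eq:longtime}
\cE_n\varphi(x)=\E_x\big[\cE_{n_0}\varphi(X_j)\mathbf 1_{|X_j|\le R+2}\big]+O(\eta^\infty),
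\end{equation}
and \eqref{eq:main} follows from Proposition~\ref{prop:finite} with radius $R+2$. If $\kappa\equiv0$, we use \eqref{eq:expansion} in the same way.

The order $3/4$ corresponds to the pair $(4,\infty)$. Suppose $d=1$. If $f$ vanishes at the origin to a finite order $k$, then $p=q=\max(k,4)$ is admissible. Otherwise $(p,\infty)$ is admissible for every $p\ge4$.
\end{proof}

\begin{corollary}\label{cor:invariant}
If $\pi$ and $\nu$ are invariant probability measures of \eqref{eq:sgd} and \eqref{eq:sde}, and $\varphi\in C_b^\infty$, then $\int\varphi\,\mathrm{d}\pi-\int\varphi\,\mathrm{d}\nu=\tO(\eta^{1-1/p+1/q})$.
\end{corollary}

Indeed, letting $t\to\infty$ in Lemma~\ref{lem:confine} shows that both measures give mass $1-O(\eta^\infty)$ to $B_R$. The difference equals $\int\cE_{n_0}\varphi\,\mathrm{d}\pi+\int P_{n_0\eta}\varphi\,\mathrm{d}(\pi-\nu)$, to which Theorem~\ref{thm:main} and Lemma~\ref{lem:mixing} apply.

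\begin{remark}
The condition $\kappa\equiv0$ holds for the Rademacher noise used in the experiments of \cite{FGLLL}. It also holds when each mini-batch is a uniformly chosen half of the data, since passing to the complementary batch reverses the sign of the noise.
\end{remark}

\section{Examples Attaining the Bound}\label{sec:examples}

Let $p\ge4$ be even and let $q=mp$ with $m$ odd. We consider losses
\[
f(x;\xi)=f(x)+\xi\cdot x,\qquad x=y\in\R\quad\text{or}\quad x=(y,z)\in\R^2 .
\]
The first component of $\xi$ equals $2$ with probability $1/3$ and $-1$ with probability $2/3$. In the plane, the second component is independent of the first and uniform on $\{\pm\sqrt2\}$. This is SGD with batch size one on three or six data points, and
\[
\Sigma=2I,\qquad\kappa:\nabla^3=2\partial_y^3 .
\]
The objective $f$ is an even convex function that satisfies Assumption~\ref{ass} and agrees on $B_1$ with one of the polynomials $F$ below. It is constructed in Appendix~\ref{app:examples}. The test function $\varphi\in C_b^\infty$ is an odd function of the last coordinate, equal to that coordinate on $[-1,1]$.

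\begin{example}\label{ex:one}
Let $d=1$, $m=1$ and $F(y)=y^p$.
\end{example}

\begin{example}\label{ex:two}
Let $d=2$ and $m\ge3$. For a sufficiently small constant $a=a(p,m)>0$, let
\[
F(y,z)=y^p+a^3y^2z^{m(p-2)}+a^2yz^{m(p-1)}+z^{mp}.
\]
The third term passes a shift of $y$ on to $z$, and the second term keeps $F$ convex.
\end{example}

\begin{theorem}\label{thm:sharp}
In both examples $(p,q)$ is admissible, and there is $c_*\ne0$ such that, as $\eta\to0$,
\[
\E_x\varphi(X_n)-u(x,n\eta)=\big(c_*+o(1)\big)\,\eta^{1-\frac1p+\frac1q},
\]
uniformly for $x$ in bounded sets and $n\ge\eta^{-2}$. In Example~\ref{ex:one}, $c_*=\frac{p-2}{3(2p-1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:examples}. Example~\ref{ex:one} shows that the order $1$ is optimal for $d=1$. With $p=4$, Example~\ref{ex:two} has order $\frac34+\frac1{4m}$, where $m$ can be arbitrarily large. Thus no order above $3/4$ holds for all convex objectives in the plane. Appending independent coordinates gives the same conclusion for every $d\ge2$.

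\section{Conclusion}\label{sec:conclusion}

With nondegenerate noise, the modified SDE approximates SGD uniformly in time on convex objectives. The loss of strong convexity lowers the worst-case order from $2$ to $3/4$, and an order below $1$ requires both skewed noise and unequal flatness. We do not know whether the factor $\eta^{-\epsilon}$ in \eqref{eq:main} can be removed. We have shown that the exponent $1-1/p+1/q$ is attained only when $p$ is even and $q/p$ is an odd integer, and other pairs may allow a better order. Degenerate noise is not covered by our method.

\appendix

\section{Proofs of Technical Lemmas in Section~\ref{sec:estimates}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
By Taylor's formula and Assumption~\ref{ass}(1), both $\cL\Psi$ and $(S\Psi-\Psi)/\eta$ equal
\[
\Big(-\frac{x\cdot\nabla f(x)}{\sqrt\eta\,\langle x\rangle}+O(1)\Big)\Psi(x).
\]
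This is at most $-\Psi$ for $|x|\ge R_0$, and at most $-\Psi+e^{(R_0+2)/\sqrt\eta}$ everywhere. Gronwall's inequality and its discrete version give the bounds on $P_t\Psi$ and $S^n\Psi$. The remaining claims follow from Markov's inequality, since $\Psi\le e^{(R+1)/\sqrt\eta}$ on $B_R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
As $H$ is bounded, it suffices to show that $h(x)\le C_\alpha\ell^\alpha$ whenever $f(x)<\ell\le1$. Such points $x$ lie in a fixed compact set. Let $e\in N$ be a unit vector and let $0<\mu\le1$. For $|s|\le s_0:=\mu\ell^{1/p}$, convexity and \eqref{eq:flat} give
\[
0\le f\big((1-\mu)x+se\big)\le(1-\mu)f(x)+\mu f(se/\mu)\le C\ell .
\]
Since $s_0^p\le\ell$, the Taylor polynomial of degree $\lceil p\rceil-1$ of this function of $s$ is also bounded by $C\ell$ on $[-s_0,s_0]$. By the equivalence of norms on polynomials of bounded degree, its quadratic coefficient is at most $C\ell/s_0^2$. That is,
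\[
\phi(\mu):=H\big((1-\mu)x\big)[e,e]\le C\ell^{1-2/p}\mu^{-2}.
\]
We now extrapolate to $\mu=0$. For $\mu\le1/k$, the finite difference $\sum_{j=0}^k(-1)^j\binom kj\phi(j\mu)$ is $O(\mu^k)$, so
\[
\phi(0)\le C_k\big(\ell^{1-2/p}\mu^{-2}+\mu^k\big).
\]
Taking $\mu=k^{-1}\ell^{(1-2/p)/(k+2)}$ with $k$ large proves the bound on $h$.

The first inequality in \eqref{eq:blocks} follows from $H^2\le CH$. For the second, let $x_*$ be any minimizer. The argument above, with $x_*$ as the origin and $p=4$, shows that $H(0)$ vanishes on $\ker H(x_*)$. So $\ker H(x_*)\subset N$, and $H(x_*)$ is positive definite on $N^\perp$. By compactness there is $c>0$ such that $H[y,y]\ge c|y|^2$ for $y\in N^\perp$ on the set $\{f\le c\}$. Outside this set, $f|y|^2\ge c|y|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By Lemma~\ref{lem:confine}, each moment of $Y_t$ is bounded uniformly in $t$ and $\eta$. By convexity, for every $z\in\R^d$,
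\begin{equation}\label{eq:evi}
\cL|x-z|^2\le-2\big(f(x)-f(z)\big)+C\eta(1+|x-z|),
\end{equation}
where $\cL$ acts on $x$. Since $|x|\le C(1+f(x))$, it follows that $\cL|x|^2\le-f+C\eta$ and $\cL|x|^4\le-2|x|^2f+C\eta|x|^2$.

If $q=\infty$, the first claim is now clear. If $q<\infty$, then $f\ge c|x|^q$ on $B_{R+2}$. Lemma~\ref{lem:confine} and Jensen's inequality show that $m(t)=\E|Y_t|^4$ satisfies $m'\le-cm^{(q+2)/4}+C\eta m^{1/2}+\eta^2$. Hence $w=(m+\eta^2)^{1/2}$ satisfies $w'\le-cw^{q/2}+C\eta$. We have
\begin{equation}\label{eq:theta}
\theta(t)^{2/q}\le(1+t)\theta(t),
\end{equation}
and therefore $(\theta^{2/q})'\ge-\theta$. So $K\theta^{2/q}$ is a supersolution for large $K$, which proves the first claim.

For the second claim we adapt the last iterate argument of Shamir and Zhang \cite{SZ}. Let
\[
\Lambda=1+\sup_{t\le T}\|f(Y_t)\|_2/\theta(t)<\infty .
\]
The ratio is bounded for $t\le2$, so we fix $t\in[2,T]$ and put $A(a)=(t-a)^{-1}\int_a^tf(Y_s)\,\mathrm{d}s$. It\^o's formula for $|Y|^2$ on $[t/2,t]$, the first claim and \eqref{eq:theta} give
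\[
t\|A(t/2)\|_2\le C\Big(\theta(t)^{2/q}+\eta t+\sqrt{\eta t\,\theta(t)^{2/q}}\Big)\le Ct\theta(t).
\]
For $t/2\le a\le s\le t$, It\^o's formula and \eqref{eq:evi} with $z=Y_a$ give
\[
|Y_s-Y_a|^2+2\int_a^s\big(f(Y_b)-f(Y_a)\big)\,\mathrm{d}b\le C\eta\int_a^s(1+|Y_b-Y_a|)\,\mathrm{d}b+M_{a,s},
\]
where $\E M_{a,s}=0$ and $\|M_{a,s}\|_2^2\le C\eta\int_a^s\E|Y_b-Y_a|^2\,\mathrm{d}b$. Taking expectations, we get $\E|Y_s-Y_a|^2\le C\Lambda\theta(t)(s-a)$. As $\eta\le\theta(t)$, this yields $\|M_{a,t}\|_2\le C\sqrt\Lambda\,\theta(t)(t-a)$. Now
\[
A'(a)=(t-a)^{-2}\int_a^t\big(f(Y_b)-f(Y_a)\big)\,\mathrm{d}b,
\]
so the positive part of $A'(a)$ has $L^2$ norm at most $C\sqrt\Lambda\,\theta(t)/(t-a)$. Integrating from $t/2$ to $t-\eta$ and using $A\ge0$, we find $\|A(t-\eta)\|_2\le C\sqrt\Lambda\,\theta(t)\log(1/\eta)$. Finally $\|f(Y_t)-A(t-\eta)\|_2\le C\eta$, because $f$ is Lipschitz. Hence $\Lambda\le C\sqrt\Lambda\log(1/\eta)$, that is, $\Lambda\le C\log^2(1/\eta)$.
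\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:derivatives}]
We use Bernstein's method, in the semigroup form familiar from \cite{BGL}. The coefficients of \eqref{eq:sde} lie in $C_b^\infty$. So for initial data in $C_b^\infty$, all derivatives of $u$ are bounded on finite time intervals. Put $\square=\partial_t-\cL$. For any function $w$ with this regularity,
\begin{equation}\label{eq:dynkin}
w(\cdot,t)=P_tw(\cdot,0)+\int_0^tP_s\big(\square w(\cdot,t-s)\big)\,\mathrm{d}s,\qquad
\square(w^2)=2w\,\square w-\eta\Sigma[\nabla w,\nabla w].
\end{equation}
As in \cite{FGLLL}, we sum over ordered tuples of indices $J$, and we set
\[
a_k^2=|\nabla^ku|^2=\sum_{|J|=k}(\partial^Ju)^2,\qquad Q_k=\sum_{|J|=k-1}H[\nabla\partial^Ju,\nabla\partial^Ju]\ge0 .
\]
We have $\square\partial^Ju=[\partial^J,\cL_1]u+\eta[\partial^J,\cL_2]u$, and for $|J|=k$ the last term is $O(\eta\sum_{j=1}^{k+1}a_j)$. We expand $2\sum_J\partial^Ju\,[\partial^J,\cL_1]u$ by the Leibniz rule. The terms in which one derivative falls on $\nabla f$ sum to $-2kQ_k$. Those in which at least three do are bounded by $Ca_k\sum_{j=1}^{k-2}a_j$. Those in which exactly two do, present only for $k\ge2$, sum to
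\begin{equation}\label{eq:two}
-k(k-1)\sum_{|J|=k-2}\sum_i\partial_i\partial^Ju\ \Tr(\partial_iH\,B_J),\qquad B_J=\nabla^2\partial^Ju .
\end{equation}

Here convexity enters a second time. A nonnegative $C^2$ function $\psi$ on $\R^d$ satisfies Glaeser's inequality $|\nabla\psi|^2\le2\|\nabla^2\psi\|_\infty\psi$ \cite{Gl}. Oleinik's estimate for degenerate diffusions applies this to the diffusion matrix \cite[\S3.2]{SV}; we apply it to $\psi=H[e,e]$. If a symmetric matrix $B$ has eigenvalues $\beta_l$ and orthonormal eigenvectors $e_l$, then
\[
|\Tr(\partial_iH\,B)|\le C\sum_l|\beta_l|\sqrt{H[e_l,e_l]}\le C\sqrt{\Tr(BHB)} .
\]
Since $\sum_J\Tr(B_JHB_J)=Q_k$, the sum \eqref{eq:two} is at most $Ca_{k-1}\sqrt{Q_k}\le Q_k+Ca_{k-1}^2$. Altogether, Young's inequality gives
\begin{align}
\square(u^2)&\le-\lambda\eta a_1^2,\qquad\qquad\square(a_1^2)\le-\tfrac\lambda2\eta a_2^2+C\eta a_1^2,\label{eq:B1}\\
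\square(a_k^2)&\le-\tfrac\lambda2\eta a_{k+1}^2+C_k\Big(a_{k-1}^2+a_k\sum_{j=1}^{k-2}a_j+\eta\sum_{j=1}^ka_j^2\Big)\qquad(k\ge2).\label{eq:Bk}
\end{align}

(i) For a large constant $K$, \eqref{eq:B1} gives $\square(a_1^2+Ku^2)\le-\frac\lambda2\eta a_2^2$. By \eqref{eq:dynkin}, this proves \eqref{eq:energy} and shows that $a_1\le C$ for all times. Next put $z_k=r^{k-1}a_k$. Since $\eta=r^4$, inequalities \eqref{eq:B1} and \eqref{eq:Bk} imply
\[
\square(z_k^2)\le r^2\Big(-\tfrac\lambda2z_{k+1}^2+C_k\sum_{j=1}^kz_j^2\Big)\qquad(k\ge1).
\]
Fix $k$ and let $w=\sum_{j=1}^k\delta^{j-1}z_j^2$. If $\delta>0$ is small, depending on $k$ but not on $\eta$, then $\square w\le r^2(-w+Ca_1^2)$. Applying \eqref{eq:dynkin} to $e^{r^2t}w$ gives $w\le\|w(\cdot,0)\|_\infty+C$. Hence $P_t\varphi$ is tame.

(ii) Now let $u=P_tg$. The gradient bound follows from $\square(e^{-C\eta t}a_1^2)\le0$. For $t\le1/\eta$ and large $K$, \eqref{eq:B1} also gives $\square(\eta ta_1^2+Ku^2)\le-\eta a_1^2-\frac\lambda2\eta^2ta_2^2$. By \eqref{eq:dynkin}, this implies \eqref{eq:smoothing}.
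\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
We first derive a log-Harnack inequality by the argument of R\"ockner and Wang \cite{RW}. Let $g\in C_b^\infty$ with $g\ge1$. Put $\ell_s=\log P_{T_0-s}g$ and $x_s=x+(s/T_0)(y-x)$. By Lemma~\ref{lem:derivatives}(ii),
\[
\frac{\mathrm{d}}{\mathrm{d}s}P_s\ell_s(x_s)\le-\frac{\lambda\eta}2P_s(|\nabla\ell_s|^2)(x_s)+C\frac{|x-y|}{T_0}\sqrt{P_s(|\nabla\ell_s|^2)(x_s)}\le C\frac{|x-y|^2}{\eta T_0^2}.
\]
Hence $P_{T_0}(\log g)(y)\le\log P_{T_0}g(x)+C|x-y|^2/D^2$. Take $x_0,y_0\in B_R$, and average this inequality over $x$ and $y$ distributed as the SDE at time $RT_0$ started from these points. With $t_1=(R+1)T_0$, Lemma~\ref{lem:moments} and Jensen's inequality give
\[
P_{t_1}(\log g)(y_0)\le\log P_{t_1}g(x_0)+C .
\]
Suppose that $\psi\in C_b^\infty$, $0\le\psi\le1$, and $P_{t_1}\psi(y_0)-P_{t_1}\psi(x_0)\ge1-\delta$ with $0<\delta\le1/2$. For $g=1+\psi/\delta$ we have $\log g\ge\psi\log(1+1/\delta)$, so $\frac12\log(1+1/\delta)\le\log2+C$. This fails for a sufficiently small constant $\delta$. Therefore the laws at time $t_1$ started from any two points of $B_R$ are at total variation distance at most $1-\delta$.

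Now let $g$ be bounded and measurable. Replacing $g$ by $g(0)$ outside $B_R$ changes $P_{t_1}g$ on $B_R$ by $O(\eta^\infty)\|g\|_\infty$, by Lemma~\ref{lem:confine}. Thus
\[
\osc_{B_R}P_{t_1}g\le(1-\delta)\osc_{B_R}g+O(\eta^\infty)\|g\|_\infty .
\]
For $t\ge T/3$ we can iterate this at least $c\log^2(1/\eta)$ times.
\end{proof}

\section{Proof of the Third Derivative Estimate}\label{app:third}

Fix $Y_0=x\in B_R$ and put $\omega(s)=\theta(s)^{1-2/p}$. Since $p\le q$, we have $\omega(s)\ge\max\{\eta,(1+s)^{-1}\}$. Since $\eta\le\theta\le2$, Lemmas~\ref{lem:hessian} and~\ref{lem:moments} give
\begin{equation}\label{eq:hf}
\|h(Y_s)\|_2+\|f(Y_s)\|_2\lessapprox\omega(s)\qquad(s\le T).
\end{equation}
The exponent $\gamma=(1-2/p)/(1-2/q)$ is at most $1$, and $T^{-\gamma}\le T_0^{-\gamma}=\eta^{1-2/p}$. Hence
\begin{equation}\label{eq:omega}
\int_0^T\omega(s)\,\mathrm{d}s\le T\eta^{1-2/p}+(1+T)^{1-\gamma}\log(1+T)\lessapprox D^2/\rho^2 .
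\end{equation}

The next lemma is an approximate integration by parts of Bismut type. As in Hairer and Mattingly \cite{HM}, we steer the variation only in the directions that the drift does not contract.

\begin{lemma}\label{lem:ibp}
Suppose that $r^2g$ is tame, $e\in N$ is a unit vector and $s\le T$. Then
\[
|\E_x\partial_eg(Y_s)|\lessapprox\sqrt{\omega(s)/\eta}\ \big(1+\|g(Y_s)\|_2\big).
\]
\end{lemma}

\begin{proof}
Since $|\nabla g|\le Cr^{-2}=C\eta^{-1/2}$, we may assume $s\ge1$. Write $\omega=\omega(s)$ and $\tau=\min\{s/2,1/\omega\}$. Then $1/\tau\le C\omega$ and $\tau\le1/\eta$, and $\omega(\cdot)\le C\omega$ on $[s-\tau,s]$. For $0\le a\le\tau$, let $Z_a=Y_{s-\tau+a}$ and $G_a=P_{\tau-a}g$. Define an adapted process $v_a=(a/\tau)e+y_a$, where $y_a\in N^\perp$ solves
\[
\dot y_a=-\Pi^\perp H(Z_a)v_a-f(Z_a)y_a,\qquad y_0=0 .
\]
By \eqref{eq:blocks} and Young's inequality, $\frac{\mathrm{d}}{\mathrm{d}a}|y_a|^2\le-c|y_a|^2+Ch(Z_a)$. So $|y_a|\le C$, and $\||y_a|^2\|_2\lessapprox\omega$ by \eqref{eq:hf}. Moreover $\dot v+Hv=e/\tau+\Pi Hv-fy$, and $|\Pi Hv|\le C(h+|y|^2)$. Hence
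\begin{equation}\label{eq:control}
\|\dot v_a+H(Z_a)v_a\|_2\lessapprox\omega .
\end{equation}

Differentiating $(\partial_a+\cL)G_a=0$ in space gives $(\partial_a+\cL)\nabla G_a=H\nabla G_a+O(\eta|\nabla G_a|+\eta|\nabla^2G_a|)$. It\^o's formula for $v_a\cdot\nabla G_a(Z_a)$ then yields
\[
\E\big[v_\tau\cdot\nabla g(Y_s)\big]=\int_0^\tau\E\Big[(\dot v_a+Hv_a)\cdot\nabla G_a+O\big(\eta|\nabla G_a|+\eta|\nabla^2G_a|\big)\Big]\,\mathrm{d}a,
\]
with all functions on the right evaluated at $Z_a$. By \eqref{eq:smoothing} and the Markov property,
\[
\int_0^\tau\Big(\eta\|\nabla G_a(Z_a)\|_2^2+\eta^2(\tau-a)\|\nabla^2G_a(Z_a)\|_2^2\Big)\,\mathrm{d}a\le C\|g(Y_s)\|_2^2 .
\]
We apply the Cauchy--Schwarz inequality. By \eqref{eq:control} and $\eta\le\omega$, the terms containing $\nabla G_a$ contribute $\tO(\omega\sqrt{\tau/\eta})\|g(Y_s)\|_2$, and $\omega\sqrt\tau\le\sqrt\omega$. The term containing $\nabla^2G_a$ contributes at most $C\sqrt{\log(1/\eta)}\,\|g(Y_s)\|_2$ from the range $\tau-a\ge1$. From the remaining range it contributes at most $C\eta r^{-3}\le C$, because $r^2G_a$ is tame. Finally, $v_\tau=e+y_\tau$ and
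\[
|\E[y_\tau\cdot\nabla g(Y_s)]|\le C\eta^{-1/2}\E|y_\tau|\lessapprox\sqrt{\omega/\eta}.
\]
As $\omega\ge\eta$, these bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
By linearity we may use orthonormal coordinates in which each basis vector lies in $N$ or in $N^\perp$. Let $u(\cdot,t)=P_t\varphi$ and $m(s)=\|\nabla^2u(Y_s,t-s)\|_2$. By \eqref{eq:energy}, and since $T\lessapprox1/\eta$,
\begin{equation}\label{eq:m}
\int_0^t(1+m(s))^2\,\mathrm{d}s\lessapprox1/\eta .
\end{equation}

Suppose first that one of the three directions, say the $i$th, lies in $N$. Let $g=b\,\partial_{jk}u(\cdot,t-s)$. Then $r^2g$ is tame, $\|g(Y_s)\|_2\le Cm(s)$, and $b\,\partial_{ijk}u=\partial_ig-\partial_ib\,\partial_{jk}u$. By Lemma~\ref{lem:ibp}, the integrand in the theorem is $\tO\big(\sqrt{\omega(s)/\eta}\,(1+m(s))\big)$. The Cauchy--Schwarz inequality, \eqref{eq:omega} and \eqref{eq:m} give the claim.

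It remains to treat the tensor $w=(\partial_{ijk}u)$ with all three directions in $N^\perp$. Since $u$ is tame, $[\partial_{ijk},\eta\cL_2]u=O(\eta r^{-3})=O(1)$, and therefore
\[
\square w_{ijk}=-\sum_l\big(H_{il}\partial_{ljk}u+H_{jl}\partial_{ilk}u+H_{kl}\partial_{ijl}u\big)+O(1+|\nabla^2u|).
\]
We use \eqref{eq:blocks} and $|\nabla^3u|^2\le C/\eta$. The terms whose $l$th direction lies in $N$ are $O(\sqrt{h/\eta})$. The other terms of the sum, contracted with $w$, give at most $-3(c-f)|w|^2$. By Young's inequality,
\[
\square|w|^2\le2w\cdot\square w\le-c|w|^2+C\Big(1+|\nabla^2u|^2+\frac{f+h}{\eta}\Big).
\]
Now \eqref{eq:dynkin}, \eqref{eq:hf}, \eqref{eq:omega} and \eqref{eq:m} give
\[
\int_0^t\E_x|w(Y_s,t-s)|^2\,\mathrm{d}s\lessapprox\frac1\eta\Big(1+\frac{D^2}{\rho^2}\Big)\le\frac{2D^2}{\eta\rho^2}.
\]
Since $t\lessapprox1/\eta$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

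\section{Computations for the Examples}\label{app:examples}

We prove Theorem~\ref{thm:sharp}. The formulas are written for Example~\ref{ex:two}. For Example~\ref{ex:one}, the variable $z$ is absent and $D=\rho$.

\paragraph{Step 1: the objective.}
Write $w=z^m$. Then $F_{yy}\ge y^{p-2}+a^3w^{p-2}$, $F_{yz}=mz^{m-1}B$ and $F_{zz}=m^2z^{2m-2}Q$, where
\begin{align*}
B&=2(p-2)a^3yw^{p-3}+(p-1)a^2w^{p-2},\\
Q&=w^{p-4}\Big[(p-2)\big(p-2-\tfrac1m\big)a^3y^2+(p-1)\big(p-1-\tfrac1m\big)a^2yw+p\big(p-\tfrac1m\big)w^2\Big].
\end{align*}
Since $2a^2|yw|\le\sqrt a\,(a^3y^2+w^2)$, we have $Q\ge w^{p-2}$ for small $a$. Since $y^2w^{p-4}\le y^{p-2}+w^{p-2}$, we also have
\[
B^2\le Ca^4w^{p-2}(y^{p-2}+w^{p-2})\le F_{yy}Q
\]
for small $a$. So $F$ is convex. Young's inequality gives $\frac12(y^p+z^q)\le F\le2(y^p+z^q)$ for small $a$, which implies \eqref{eq:flat}.

To extend $F$ beyond $B_1$, let $\chi$ be a smooth convex function with $\chi(s)=\max(s,0)$ for $|s|\ge1$. Let $\ell(x)=K(\langle x\rangle-2)$, with $K$ so large that $\ell\le F-1$ on $B_1$ and $\ell\ge F+1$ for $2\le|x|\le3$. Put $f=\ell+\chi(F-\ell)$ for $|x|<3$, and $f=\ell$ for $|x|>2$. The map $(s,s')\mapsto s'+\chi(s-s')$ is convex and nondecreasing in each variable, so $f$ is convex. It is even, equals $F$ on $B_1$, and satisfies Assumption~\ref{ass}.

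\paragraph{Step 2: the Gibbs measure.}
Since $\Sigma=2I$, the SDE has the invariant probability measure $\nu\propto e^{-f_\eta/\eta}$. Let
\[
V(y,z)=\eta^{-1}f_\eta(\rho y,Dz),\qquad\mu_\eta\propto e^{-V},\qquad\mu\propto e^{-F},
\]
where $\mu_\eta$ and $\mu$ are probability measures. Note that $F(\rho y,Dz)=\eta F(y,z)$. On the set $\Omega=\{|(\rho y,Dz)|\le1\}$ we therefore have
\[
V=F+\tfrac14\eta^2\big(\rho^{-2}F_y^2+D^{-2}F_z^2\big).
\]
Outside $\Omega$, each derivative of $V$ is bounded by $C/\eta\le C|(y,z)|^q$. So $V\to F$ locally uniformly with all derivatives, and each derivative has a polynomial bound independent of $\eta$. Moreover, $V$ differs by a uniformly bounded function from the convex function $\eta^{-1}f(\rho y,Dz)$, which equals $F$ on $B_1$. Hence $V\ge c|(y,z)|-C$, and in particular $\nu(B_1)=1-O(\eta^\infty)$.

Every log-concave probability measure $\sigma$ satisfies $\operatorname{Var}_\sigma(G)\le C\int|x|^2\,\mathrm{d}\sigma\int|\nabla G|^2\,\mathrm{d}\sigma$ with a universal constant \cite{KLS,Bo}. A bounded change of the potential changes the Poincar\'e constant by a bounded factor. So $\mu_\eta$ satisfies a Poincar\'e inequality uniformly in $\eta$.

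\paragraph{Step 3: reduction to a stationary quantity.}
Let $n_0=\lfloor T/\eta\rfloor$, which is at most $\eta^{-2}$ because $q<\infty$. Put $t=(n_0-1)\eta$ and $\psi_s=\partial_y^3P_{t-s}\varphi$. We claim that
\[
P_s\psi_s(x)=\int\psi_s\,\mathrm{d}\nu+O(\eta^\infty)\qquad(0\le s\le t,\ x\in B_{R+2}).
\]
For $s\ge T/3$, this follows from Lemma~\ref{lem:mixing} and the invariance of $\nu$. For $s<T/3$, Lemma~\ref{lem:mixing} shows that $P_{t-s}\varphi$ has oscillation $O(\eta^\infty)$ on every fixed ball. Its fourth derivatives are $O(r^{-3})$, so by interpolation $\psi_s=O(\eta^\infty)$ on every fixed ball. Both sides are then $O(\eta^\infty)$, by Lemma~\ref{lem:confine} and Step~2. This proves the claim. Together with \eqref{eq:expansion} and \eqref{eq:longtime}, it gives, for $n\ge n_0$ and $x\in B_R$,
\[
\cE_n\varphi(x)=-\frac{\eta^2}3\int\partial_y^3g\,\mathrm{d}\nu+\tO(\eta D),\qquad g=\int_0^tP_s\varphi\,\mathrm{d}s .
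\]

We rescale by setting
\[
\delta=\rho/D,\qquad G(y,z)=\eta D^{-3}g(\rho y,Dz),\qquad\phi(y,z)=D^{-1}(\varphi-P_t\varphi)(\rho y,Dz).
\]
Then
\begin{equation}\label{eq:I}
\cE_n\varphi(x)=\frac{\eta D}{\rho}\Big(-\frac13I_\eta+o(1)\Big),\qquad I_\eta=\delta^{-2}\int G_{yyy}\,\mathrm{d}\mu_\eta .
\end{equation}
It remains to show that $I_\eta$ has a nonzero limit.

By symmetry, $P_t\varphi$ and $G$ are odd. Lemma~\ref{lem:mixing} therefore gives $P_t\varphi=O(\eta^\infty)$ on $B_1$. So $\phi$ equals the last coordinate up to $O(\eta^\infty)$ on $\Omega$, and $|\phi|\le C|(y,z)|$ outside $\Omega$. The equation $-\cL g=\varphi-P_t\varphi$ becomes
\begin{equation}\label{eq:weak}
\int\big(\delta^{-2}G_y\psi_y+G_z\psi_z\big)\,\mathrm{d}\mu_\eta=\int\phi\psi\,\mathrm{d}\mu_\eta
\end{equation}
for all smooth $\psi$ whose gradient has polynomial growth. Define
\[
\zeta_\eta(y,z)=\int_0^y(V_y^2-V_{yy})(s,z)\,\mathrm{d}s,
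\]
and let $\zeta$ be the polynomial obtained by replacing $V$ with $F$. Two integrations by parts give $\int G_{yyy}\,\mathrm{d}\mu_\eta=\int G_y\,\partial_y\zeta_\eta\,\mathrm{d}\mu_\eta$. Hence \eqref{eq:weak} yields
\begin{equation}\label{eq:Izeta}
I_\eta=\int\phi\,\zeta_\eta\,\mathrm{d}\mu_\eta-\int G_z\,\partial_z\zeta_\eta\,\mathrm{d}\mu_\eta .
\end{equation}

\paragraph{Step 4: Example~\ref{ex:one}.}
The last term of \eqref{eq:Izeta} is absent, and $\zeta=\frac{p^2}{2p-1}y^{2p-1}-py^{p-1}$. Integration by parts gives $\int y^p\,\mathrm{d}\mu=1/p$ and $\int y^{2p}\,\mathrm{d}\mu=(p+1)/p^2$. By dominated convergence,
\begin{equation}\label{eq:onedim}
\lim_{\eta\to0}I_\eta=\int y\zeta\,\mathrm{d}\mu=-\frac{p-2}{2p-1},
\end{equation}
which gives the stated value of $c_*$.

\paragraph{Step 5: Example~\ref{ex:two}.}
Now $\delta\to0$. The function $G$ has mean zero under $\mu_\eta$. Taking $\psi=G$ in \eqref{eq:weak} and using the Poincar\'e inequality, we get
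\[
\int\big(G^2+\delta^{-2}G_y^2+G_z^2\big)\,\mathrm{d}\mu_\eta\le C .
\]
So every sequence $\eta\to0$ has a subsequence along which $G$ converges weakly in $H^1_{\mathrm{loc}}$ to a function $G_0(z)$. We may pass to the limit in the integrals containing $G_z$, since their tails are uniformly small by the Cauchy--Schwarz inequality and Step~2. Thus \eqref{eq:Izeta} and \eqref{eq:weak} give
\begin{equation}\label{eq:limits}
I_\eta\to\int z\zeta\,\mathrm{d}\mu-\int G_0'\,\partial_z\zeta\,\mathrm{d}\mu,\qquad\int G_0'\psi'\,\mathrm{d}\mu=\int z\psi\,\mathrm{d}\mu,
\end{equation}
the latter for all smooth $\psi=\psi(z)$ with $\psi'$ of polynomial growth.

Let $\mu^z$ and $\Cov^z$ denote expectation and covariance under $\mu$ conditioned on $z$. We have $yF_y\ge y^p-z^q$ and $\mu^z(y^{2k+1}F_y)=(2k+1)\mu^z(y^{2k})$. Hence
\[
\mu^z(y^{2k+p})\le(2k+1+z^q)\,\mu^z(y^{2k}),
\]
so all conditional moments grow at most polynomially in $z$, uniformly in $a$. We may therefore choose $\psi'(z)=\mu^z(\partial_z\zeta)$ in \eqref{eq:limits}. The limit of $I_\eta$ becomes $\int z\,(\mu^z(\zeta)-\psi(z))\,\mathrm{d}\mu$. Since $\frac{\mathrm{d}}{\mathrm{d}z}\mu^z(\zeta)=\psi'(z)-\Cov^z(\zeta,F_z)$ and $\int z\,\mathrm{d}\mu=0$, this limit equals
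\[
I(a)=-\int z\Big(\int_0^z\Cov^s(\zeta,F_z)\,\mathrm{d}s\Big)\,\mathrm{d}\mu .
\]
It does not depend on the subsequence, so $I_\eta\to I(a)$.

Finally,
\[
\Cov^s(\zeta,F_z)=a^2m(p-1)s^{m(p-1)-1}\Cov^s(\zeta,y)+a^3m(p-2)s^{m(p-2)-1}\Cov^s(\zeta,y^2).
\]
As $a\to0$, $\Cov^s(\zeta,y)$ tends to the integral computed in \eqref{eq:onedim}. By dominated convergence,
\[
\lim_{a\to0}\frac{I(a)}{a^2}=\frac{p-2}{2p-1}\cdot\frac{\int_\R z^{m(p-1)+1}e^{-z^q}\,\mathrm{d}z}{\int_\R e^{-z^q}\,\mathrm{d}z}.
\]
This is positive, because $m(p-1)+1$ is even. Hence $c_*=-I(a)/3\ne0$ for small $a$, and \eqref{eq:I} proves Theorem~\ref{thm:sharp}.\qed

\end{document}
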